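# Learning-to-Defer with Varying Experts Needs Quadratically Many Scores for Linear Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Learning-to-Defer (L2D) can be analyzed by minimizing a convex surrogate and converting its regret into deferral regret. Dang et al. (2026) obtain $O(T^{2/3})$ regret this way from two hypotheses, linear calibration and zero minimizability gap. We determine when a convex surrogate can satisfy both while the experts vary. For every family of availability patterns, the number of scores required equals an explicit minimum rank. With $n$ classes and $n_e$ freely varying experts it is exactly $n-1+nn_e+\binom{n_e}{2}$, compared with $n+n_e-1$ for a fixed team. With fewer than $\binom{n_e}{2}$ scores, every bounded convex surrogate either has a gap linear in $T$ on a stationary problem or has square-root calibration at best. Among surrogates with no gap on stationary problems, the best dimension-free minimax regret under a gap of at most $\sqrt T$ is $\Theta(T^{3/4})$ for $n+n_e\le D<\binom{n_e}{2}$ scores. With one score per pair of actions it is $\widetilde\Theta(\sqrt T)$, attained in polynomial time under bandit feedback.

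## 1 INTRODUCTION

An L2D system decides, for each input, whether to predict a class or hand the input to an expert (Madras et al., 2018; Mozannar and Sontag, 2020). The usual design gives one score to each class and each expert, and trains these scores with a convex surrogate. A calibration function then converts surrogate error into deferral error. Linear calibration is the most useful kind, since it preserves the rate.

Dang et al. (2026) carry this design to an online protocol in which experts come and go and only the selected action is evaluated. Their true-regret bounds assume linear calibration and a vanishing minimizability gap. In batch learning, one removes the gap by enlarging the hypothesis class. With varying experts this no longer works. The same input can arrive with different teams, so one score vector must minimize several losses at once.

This obstruction affects the algorithm as well as its analysis. We give a problem with one input, two classes and one intermittent expert on which their algorithm has linear regret. We then ask whether a different convex surrogate would avoid the difficulty, and show that the answer depends on how many scores it uses.

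We prove four results. (**i**) For every availability family, we characterize the number of scores needed to combine linear calibration with zero gap (Theorem 5.2). One score per action, taken up to a common shift, suffices only if the team never changes. (**ii**) With fewer scores than pairs of experts, square-root calibration is the best possible. The bound is non-asymptotic, assumes no smoothness, and tolerates a small gap (Theorem 5.4). (**iii**) This yields an $\Omega(T^{3/4})$ regret lower bound for every learner, which is tight (Theorem 6.1 and Proposition 6.2). (**iv**) With pairwise scores, an efficient bandit algorithm has dimension-free regret $\widetilde O(\sqrt T)$ with no low-noise condition (Theorem 6.3).

## 2 RELATED WORK

**Learning-to-Defer.** Mozannar and Sontag (2020) and Verma et al. (2023) give consistent surrogates for a fixed pool of experts. Minimizability gaps come from the theory of $\mathcal H$-consistency (Awasthi et al., 2022). Our protocol and the online form of the gap are due to Dang et al. (2026), who prove $O(T^{2/3})$ regret, and $O(\sqrt T)$ when one action carries almost all the expected reward. Montreuil et al. (2026) obtain $\widetilde O(\sqrt T)$ regret for a regression version of deferral under finite-dimensional linear risk models.

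**Surrogate Dimension and Calibration Rates.** Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension needed for a convex surrogate to be calibrated at all. In particular, ranking from arbitrary pairwise preferences needs quadratic dimension, which confirms a conjecture of Duchi et al. (2010). Such bounds cannot give our results, because in our problem one score per action already achieves calibration with zero gap. Only the rate forces a larger dimension. Our Lemma B.1 is a quantitative relative of the subgradient arguments in those papers.

Square-root lower bounds are known for smooth, locally strongly convex surrogates (Frongillo and Waggoner, 2021) and for probability estimation with proper losses (Bao and Takatsu, 2024). For a fixed action set, linear rates are achieved by polyhedral losses (Frongillo and Waggoner, 2021) and by certain smooth losses (Cao et al., 2025; Mohri and Zhong, 2026). Theorem 5.4 applies whatever the shape of the convex loss.

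**Online Learning.** Foster and Krishnamurthy (2018) study contextual bandits with a constrained hinge loss. They obtain $\sqrt{dT}$-type bounds in dimension $d$ and dimension-free $T^{2/3}$ bounds. Our $T^{3/4}$ upper bound is a direct application of inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Algorithm 1 combines two known tools. The first is the stationary-distribution method for internal regret (Stoltz and Lugosi, 2005; Blum and Mansour, 2007), applied to sleeping bandits by Gaillard et al. (2023). The second is matrix exponential weights (Tsuda et al., 2005; Hazan et al., 2012).

## 3 PRELIMINARIES

**Online Protocol.** There are $N=n+n_e$ actions. The first $n\ge2$ are classes and the others are experts. A *team* is a set $A$ of experts, and $\mathcal A$ is the nonempty family of feasible teams. Write $\overline{\mathcal Y}_A=[n]\cup A$ and $K=\max_{A\in\mathcal A}|\overline{\mathcal Y}_A|$.

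The reward of a class is the indicator that it is correct, and the reward of an expert is one minus its normalized cost. Reward vectors and their means therefore lie in
$$
\mathcal S=\Big\{s\in[0,1]^N:\ \sum_{y\le n}s_y=1\Big\}.
$$

An *environment* fixes in advance inputs $x_t\in\mathbb R^d$, teams $A_t\in\mathcal A$, and the laws of independent reward vectors $r_t$ with means $s_t$. The vectors $\widetilde x_t=(x_t,1)$ have norm at most $\rho$. In round $t$ the learner sees $(x_t,A_t)$, draws $a_t$ from a distribution $q_t$ on $\overline{\mathcal Y}_{A_t}$, and observes only $r_{t,a_t}$. Define
$$
\delta_A(q,s)=\max_{a\in\overline{\mathcal Y}_A}s_a-\langle q,s\rangle,
\qquad
R(T)=\mathbb E\sum_{t=1}^T\delta_{A_t}(q_t,s_t).
$$
This is regret against the Bayes router. It is the quantity controlled by the transfer theorem of Dang et al. (2026, Theorem 5.1), and it bounds the regret against any class of routers.

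**Convex Surrogates.** We allow any number of scores and any decoding rule.

**Definition 3.1 (Surrogate).** A surrogate with $D$ scores consists of a nonempty convex set $U\subseteq\mathbb R^D$ and, for each $A\in\mathcal A$:

- a loss $\Phi_A:U\times\mathcal S\to[0,\infty)$ that is convex in the scores, affine in the rewards, and independent of the rewards of absent experts;
- a decoder $\psi_A$ from $U$ to distributions on $\overline{\mathcal Y}_A$.

Affinity makes importance weighting unbiased, and it makes $\Phi_A(u,s)$ the conditional risk. The convex surrogates of Dang et al. have the form $\sum_{a\in\overline{\mathcal Y}_A}r_a\Phi^A_{01}(u,a)$ and are covered. They are invariant under a common shift of the scores, so they have $D=N-1$. The definition also lets each team apply its own linear map to $u$. It therefore covers linear models that receive features of the team, with $D$ counting the parameters used at one input.

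**Calibration and Minimizability Gap.** Let
$$
\Delta_A(u,s)=\Phi_A(u,s)-\inf_{u'\in U}\Phi_A(u',s).
$$
A non-decreasing $\Gamma$ is a *calibration function* if $\delta_A(\psi_A(u),s)\le\Gamma(\Delta_A(u,s))$ for all $A$, $u$ and $s$. We allow $\Gamma(0)>0$, which accounts for an additive tolerance. Calibration is *linear* if $\Gamma(t)=\lambda t$ works for some $\lambda>0$.

Set $\Delta_A(u,s)=\infty$ for $u\notin U$. The minimizability gap of an environment, for linear scores of Frobenius radius $B$, is
$$
\mathcal M=\inf_{\|W\|_F\le B}\ \sum_{t=1}^T\Delta_{A_t}(W\widetilde x_t,s_t).
$$
It agrees with the gap of Dang et al. when the class contains the pointwise minimizers, as theirs does for $B\ge N$.

## 4 THE MINIMIZABILITY GAP CREATED BY AVAILABILITY

### 4.1 Gap Formulation

Call an environment *stationary* if $x_t$ and $s_t$ are constant, so that only the team changes. Every hypothesis then outputs a single score vector, however rich its class.

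**Definition 4.1 (Availability Gap).** The availability gap of a surrogate is
$$
\tau=\sup_{s\in\mathcal S}\ \inf_{u\in U}\ \max_{A\in\mathcal A}\Delta_A(u,s).
$$

**Proposition 4.2.** *Every stationary environment satisfies $\inf_u\sum_t\Delta_{A_t}(u,s)\le\tau T$. For every $\tau_0<\tau$ and all large $T$, some stationary environment satisfies $\inf_u\sum_t\Delta_{A_t}(u,s)\ge\tau_0T$.*

Thus a zero-gap assumption covers the stationary problems only if $\tau=0$. This condition holds automatically for a fixed team.

### 4.2 The Constrained Hinge Loss

A positive availability gap can cause persistent routing errors.

**Proposition 4.3.** *Take one input, two classes with probabilities $0.7$ and $0.3$, and one expert with constant cost $0.2$. Let the expert be present independently with probability $1/2$ in each round. For fixed $B\ge\sqrt2$, Algorithm 1 of Dang et al. (2026), with the parameters of their Theorem 6.3, has expected regret at least $T/20-O(T^{2/3})$ against its own comparator class.*

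This is consistent with their theorems, because the zero-gap hypothesis fails here. Appendix A proves both propositions.

## 5 CALIBRATION BOUNDS FOR VARYING EXPERTS

### 5.1 The Number of Scores Needed for Linear Calibration

**Definition 5.1 (Availability Rank).** A *weight system* assigns a number $\omega^A_{ab}$ to each team $A$ and each unordered pair of actions. The weight must be positive if $a,b\in\overline{\mathcal Y}_A$ and zero otherwise. With $e_a$ the unit vectors of $\mathbb R^N$, put
$$
J_{ab}=\big(\omega^A_{ab}(e_a-e_b)\big)_{A\in\mathcal A}\in(\mathbb R^N)^{\mathcal A},
\qquad
\operatorname{rk}(\mathcal A)=\min_\omega\ \dim\operatorname{span}\{J_{ab}:a<b\}.
$$

**Theorem 5.2 (Exact Score Dimension).** *A linearly calibrated surrogate with $D$ scores and $\tau=0$ exists if and only if $D\ge\operatorname{rk}(\mathcal A)$.*

Linear calibration forces the optimal surrogate risk to have a kink wherever two available actions tie for best. The vector $J_{ab}$ records the resulting jump of the gradient in all teams at once. Convexity confines these jumps to a space of dimension $D$.

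**Corollary 5.3.** *Assume that every expert belongs to some team.*

1. *If there is only one team, $\operatorname{rk}(\mathcal A)=N-1$. Otherwise $\operatorname{rk}(\mathcal A)\ge N$.*
2. *If $\mathcal A$ consists of all teams with at most $k\le n_e$ absent experts, then*
$$
(k+1)N-\binom{k+2}{2}\le\operatorname{rk}(\mathcal A)\le(2k+1)N.
$$
3. *If all teams are feasible, $\operatorname{rk}(\mathcal A)=n-1+nn_e+\binom{n_e}{2}$.*

By part 1, no shift-invariant convex loss with one score per action has both properties once a second team is feasible. Appendix C contains the proofs.

### 5.2 The Square-Root Barrier

Theorem 5.2 leaves room for almost linear calibration, or for a gap too small to matter at the given horizon. The next theorem excludes both.

**Theorem 5.4 (Square-Root Barrier).** *There is a universal constant $C\ge1024$ with the following property. Suppose $\mathcal A$ contains $m$ teams of exactly two experts. Consider a surrogate with values in $[0,1]$ and $D<m$ scores, and let $\alpha=1-D/m$. For every $h\in(0,1/32]$ there are a team $A$, a score vector $u$ and means $s^+,s^-$ such that*
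$$
\Delta_A(u,s^\pm)\le C\alpha^{-3/2}(h^2+\tau),
\qquad
\delta_A(q,s^+)+\delta_A(q,s^-)\ge2h\quad\text{for every }q.
$$
*Consequently every calibration function satisfies*
$$
\Gamma\big(C\alpha^{-3/2}(h^2+\tau)\big)\ge h .
$$

When all teams are feasible, $m=\binom{n_e}{2}$. For $D\le m/2$ the constants do not depend on the surrogate or on the number of experts.

**Corollary 5.5.** *In the setting of Theorem 5.4:*

1. *If $\tau=0$, then $\Gamma(t)\ge\alpha^{3/4}\sqrt{t/C}$ for all $t\in(0,1]$.*
2. *If $\Gamma(t)=\lambda t$ with $\lambda\ge1$, then $\tau\ge\alpha^3/(4C^2\lambda^2)$.*

*Proof.* Take $h=\alpha^{3/4}\sqrt{t/C}$ and $h=\alpha^{3/2}/(2C\lambda)$, respectively. ∎

Appendix D proves the theorem. Calibration better than a square root requires the curvature of each team's optimal risk to grow as one zooms in on a tie. This growth is carried by an interaction between the two experts of the team. Interactions of different teams are orthogonal, as in the decomposition of Hoeffding (1948), and $D$ scores cannot approximate $m>D$ of them.

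## 6 REGRET BOUNDS

We measure regret over environments with $\mathcal M\le\sqrt T$. This allowance has the order of the regret of gradient descent, and the $O(T^{2/3})$ analysis of Dang et al. remains valid under it.

### 6.1 Fewer Scores than Pairs of Experts

**Theorem 6.1 (Regret Lower Bound).** *Take a surrogate as in Theorem 5.4, possibly depending on $T$. Suppose $U$ lies in the ball of radius $B$ and $\tau\le\alpha^{3/2}/(2C\sqrt T)$. For every learner, even one that observes all rewards, there is an environment with $\rho=\sqrt2$, $\mathcal M\le\sqrt T$ and*
$$
R(T)\ge\frac{\alpha^{3/4}}{\sqrt{2C}}\,T^{3/4}.
$$

The exponent is attained by the *square surrogate*, which has $U=[0,1]^N$, the argmax decoder, and
$$
\Phi_A(u,r)=\frac1K\sum_{a\in\overline{\mathcal Y}_A}\big(u_a^2-2u_ar_a+r_a\big).
$$
Its excess risk is $K^{-1}\sum_{a\in\overline{\mathcal Y}_A}(u_a-s_a)^2$. Hence $\tau=0$, and $\Gamma(t)=\sqrt{2Kt}$ is a calibration function.

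**Proposition 6.2.** *For the square surrogate, inverse-gap weighting with projected gradient descent has $R(T)=O\big((K+\sqrt K B\rho)T^{3/4}\big)$ whenever $\mathcal M\le\sqrt T$.*

### 6.2 One Score per Pair of Actions

The *pairwise surrogate* has scores $\sigma_{ab}\in[-1,1]$ for $a<b$, extended by $\sigma_{ba}=-\sigma_{ab}$. Its loss is
$$
\Phi_A(\sigma,r)=\frac12-\frac1{K(K-1)}\sum_{a<b\ \text{in}\ \overline{\mathcal Y}_A}\sigma_{ab}(r_a-r_b).
$$
The scores $\sigma_{ab}=\operatorname{sign}(s_a-s_b)$ are optimal for every team, so $\tau=0$. The decoder of Appendix C.2 gives $\Gamma(t)=K(K-1)t$. The optimal scores depend only on the order of the actions, so reliabilities can drift freely within that order without creating a gap.

The following algorithm maintains one matrix per ordered pair of actions. It is improper: it outputs action distributions, and the linear scores appear only in the comparator.

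**Algorithm 1: Pairwise Matrix Weights**

1. Set $\eta=\min\{1,\sqrt{\ln(N^2T)/(2T)}\}$, and $S_{ab}=0\in\mathbb R^{(d+1)\times(d+1)}$ for all $a\ne b$.
2. For $t=1,\dots,T$, with $a\ne b$ ranging over $\overline{\mathcal Y}_{A_t}$:
   - Put $z_t=\widetilde x_t/\rho$ and $\mu_{ab}=z_t^\top\exp(\eta S_{ab})z_t$.
   - Find the distribution $q_t$ with $\sum_bq_t(b)\mu_{ab}=q_t(a)\sum_b\mu_{ba}$ for every $a$.
   - Draw $a_t\sim q_t$ and set $\widehat\ell_a=(1-r_{t,a})\mathbf 1\{a=a_t\}/q_t(a)$.
   - Set $\widehat g_{ab}=q_t(b)(\widehat\ell_b-\widehat\ell_a)$ and add $\widehat g_{ab}z_tz_t^\top$ to $S_{ab}$.

The rates $\mu_{ab}$ are positive, so $q_t$ is the unique stationary distribution of a Markov chain and has full support. A round needs at most $K^2$ matrix exponentials and one linear system.

**Theorem 6.3 (Pairwise Regret Bound).** *For every environment and every $B$, with $\mathcal M$ the gap of the pairwise surrogate, Algorithm 1 satisfies*
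$$
R(T)\le K^2\mathcal M+\rho^2\Big(\tbinom N2+B^2\Big)\sqrt{2T\ln(N^2T)} .
$$

Appendix E proves the three results of this section. Together they determine the regret exponent on both sides of the quadratic threshold.

**Corollary 6.4.** *Fix $n$ and $n_e$, let all teams be feasible, let $\rho=\sqrt2$, and leave $d$ unrestricted. Consider $[0,1]$-valued surrogates with $D$ scores and $\tau=0$, with $U$ inside the ball of a fixed radius $B\ge N$. The best minimax regret over environments with $\mathcal M\le\sqrt T$ is*
$$
\Theta(T^{3/4})\quad\text{if }N\le D<\tbinom{n_e}{2},
\qquad\qquad
\widetilde\Theta(\sqrt T)\quad\text{if }D\ge\tbinom N2 .
$$

*Proof.* Only the $\Omega(\sqrt T)$ bound remains. Stationary environments have $\mathcal M=0$, and they include two actions with unknown Bernoulli means at distance $\Theta(T^{-1/2})$. The classical two-point bound applies (Auer et al., 2002). ∎

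## 7 CONCLUSION

When experts vary freely, a convex surrogate must accept quadratically many scores, square-root calibration, or a minimizability gap linear in $T$ on stationary problems. The availability rank gives the exact cost of the first option for every availability family, and pairwise scores yield the optimal regret exponent under bandit feedback.

The results have three limits. They concern convex losses that are affine in the rewards. The condition $\mathcal M\le\sqrt T$ depends on the surrogate, so Corollary 6.4 compares the guarantees that different surrogates support, and its $T^{3/4}$ lower bound is not claimed for $\mathcal M=0$. Finally, we leave open the regret exponent for $\binom{n_e}{2}\le D<\binom N2$ and the exact rank when at most $k$ experts are absent.

## A Proofs for the availability gap

### A.1 Proof of Proposition 4.2

The first claim follows from the definition. For the second, fix $\tau_1\in(\tau_0,\tau)$ and $s$ with $\inf_u\max_A\Delta_A(u,s)>\tau_1$.

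If finitely many finite convex functions on a convex set are never simultaneously negative, some convex combination of them is nonnegative (Rockafellar, 1970, Theorem 21.1). Hence a distribution $\pi$ on $\mathcal A$ satisfies $\sum_A\pi_A\Delta_A(u,s)\ge\tau_1$ for all $u$. Schedule each team $A$ at least $\lfloor\pi_AT\rfloor$ times. Since $\Delta_A\ge0$, every $u$ has total excess at least $(1-o(1))\tau_1T$. ∎

### A.2 Proof of Proposition 4.3

Take $x_t=0$, so that the scores are the biases. Here $s=(0.7,0.3,0.8)$. Let $v$ be the three scores centered to sum to zero, and put
$$
p=1+v_2,\qquad \xi=1-\frac{v_1-v_2}{2}.
$$
Then $1+v_1=p+2-2\xi$ and $v_1-v_3=1+3p-4\xi$. Write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

With the expert present, the constrained hinge risk is $\sum_a(1.8-s_a)(1+v_a)_+$, with minimum $3$. Its excess is
$$
0.1(1+v_1)_++0.5(1+v_2)_++\sum_a(1+v_a)_-\ \ge\ 0.2-0.2\xi+0.6|p|.
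$$
With the expert absent, the risk is $0.3(2-\xi)_++0.7\xi_+$, with minimum $0.6$. Its excess is at least $0.4\xi_+$.

The two excesses therefore sum to at least $0.2+0.2|\xi|+0.6|p|$. They sum to exactly $0.2$ at $v^*=(1,-1,0)$. If $v_3\ge v_1$, then $3|p|+4|\xi|\ge1$, and they sum to at least $0.25$.

The algorithm's scores in round $t$ are independent of $A_t$. Its conditional expected surrogate regret against $v^*$ is thus always nonnegative, and is at least $0.025$ when $v_3\ge v_1$. Theorem 6.3 of Dang et al. bounds the expected surrogate regret by $O(T^{2/3})$ for every schedule, with no gap assumption. Hence $v_3\ge v_1$ in $O(T^{2/3})$ rounds in expectation. Exploration affects another $O(T^{2/3})$ rounds.

In every other round with the expert present, the algorithm predicts a class and loses at least $0.1$ to the Bayes router. That router is in the class, with biases proportional to $s$. ∎

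## B Two lemmas on convex surrogates

Let $Z=\{z\in\mathbb R^N:\sum_{y\le n}z_y=0\}$ be the direction space of $\mathcal S$. The function
$$
G_A(s)=-\inf_{u\in U}\Phi_A(u,s)
$$
is finite and convex. Define the *slope* $g_A(u)\in Z$ by
$$
\Phi_A(u,s')=\Phi_A(u,s)-\langle g_A(u),s'-s\rangle .
$$
Its coordinates at absent experts vanish. For all $s,s'\in\mathcal S$,
$$
0\le\Delta_A(u,s')=\Delta_A(u,s)+G_A(s')-G_A(s)-\langle g_A(u),s'-s\rangle. \tag{1}
$$

The first lemma says that the slope is nearly affine in the scores wherever the scores are nearly optimal.

**Lemma B.1.** *If $s\pm z\in\mathcal S$, there is an affine function $\Lambda$ on $\mathbb R^D$ such that*
$$
|\langle g_A(u),z\rangle-\Lambda(u)|\le\Delta_A(u,s)\quad\text{for all }u\in U.
$$

*Proof.* The functions
$$
f_\pm(u)=\Phi_A(u,s\mp z)+G_A(s)=\Delta_A(u,s)\pm\langle g_A(u),z\rangle
$$
are finite and convex on $U$, and $-f_-\le f_+$. A concave function lying below a convex function with the same domain is separated from it by an affine function. This is Fenchel duality with dual attainment (Rockafellar, 1970, Theorem 31.1). The inequalities $-f_-\le\Lambda\le f_+$ are the claim. ∎

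**Lemma B.2.** *Suppose $s\pm z\in\mathcal S$, and that $a$ and $b$ both maximize $s$ on $\overline{\mathcal Y}_A$. Then every $q$ satisfies $\delta_A(q,s+z)+\delta_A(q,s-z)\ge z_a-z_b$. Moreover,*
$$
\inf_u\big[\Delta_A(u,s+z)+\Delta_A(u,s-z)\big]=G_A(s+z)+G_A(s-z)-2G_A(s).
$$

*Proof.* The first sum is at least $(s_a+z_a)+(s_b-z_b)-2\langle q,s\rangle\ge z_a-z_b$. For the identity, add (1) at $s'=s\pm z$ and use $\inf_u\Delta_A(u,s)=0$. ∎

## C Proof of the exact score dimension

### C.1 Necessity in Theorem 5.2

Assume $\tau=0$ and $\Gamma(t)=\lambda t$. The point $s^0=(1/n,\dots,1/n)$ lies in the relative interior of $\mathcal S$. Let
$$
F_A(z)=\lim_{k\to\infty}k\big[G_A(s^0+z/k)-G_A(s^0)\big]
$$
be the directional derivative there. It is finite and sublinear on $Z$, so its subgradients are uniformly bounded.

**Step 1: the subgradients lie in $D$ dimensions.** Apply Lemma B.1 at $s^0$ to each team and to small multiples of a basis of $Z$. This gives an affine subspace $\mathcal V\subseteq Z^{\mathcal A}$ of dimension at most $D$, and a constant $c_0$, such that
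$$
\operatorname{dist}\big((g_A(u))_A,\mathcal V\big)\le c_0\max_A\Delta_A(u,s^0)\quad\text{for all }u\in U. \tag{2}
$$

Fix $z\in Z$. Since $\tau=0$, for large $k$ there is $u_k$ with $\Delta_A(u_k,s^0+z/k)\le k^{-2}$ for all $A$. By (1), for each $z'\in Z$ and large $k$,
$$
\langle g_A(u_k),z'-z\rangle\le k\big[G_A(s^0+z'/k)-G_A(s^0+z/k)\big]+1/k .
$$
Hence the slopes are bounded. Any limit point $p(z)=(p_A(z))_A$ satisfies $p_A(z)\in\partial F_A(z)$ for all $A$. Equation (1) also gives $\Delta_A(u_k,s^0)\to0$, so (2) yields $p(z)\in\mathcal V$.

**Step 2: jumps across a tie.** Fix $a<b$. Let $\Pi$ be the orthogonal projection onto $Z$, and let $\nu=\Pi(e_a-e_b)\neq0$. The hyperplane $\{z\in Z:z_a=z_b\}$ has normal $\nu$.

The part of this hyperplane where $z_a=z_b$ exceeds all other coordinates is relatively open. It is nonempty because it contains $e_a+e_b$ minus a suitable constant vector. Convex functions are differentiable almost everywhere, so we can choose $z$ in this part at which the restriction of every $F_A$ to the hyperplane is differentiable. Any two subgradients of $F_A$ at $z$ then differ by a multiple of $\nu$.

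Let $p^\pm$ be limits of $p(z\pm\epsilon\nu)$ along a common sequence $\epsilon\downarrow0$. Both lie in $\mathcal V$, and their blocks are subgradients at $z$. Thus
$$
p_A^+-p_A^-=\omega^A_{ab}\,\nu
$$
for some real numbers $\omega^A_{ab}$.

**Step 3: the jumps form a weight system.** Suppose one of $a,b$ is an expert absent from $A$. That coordinate vanishes in $p_A^\pm$ but not in $\nu$, so $\omega^A_{ab}=0$.

Suppose instead that $a,b\in\overline{\mathcal Y}_A$. Apply Lemma B.2 at $s^0+z/k$ with perturbation $\epsilon\nu/k$, use linear calibration, and let $k\to\infty$. Since $\nu_a-\nu_b=\|\nu\|^2$,
$$
\frac{\epsilon\|\nu\|^2}{\lambda}
\le F_A(z+\epsilon\nu)+F_A(z-\epsilon\nu)-2F_A(z)
\le\epsilon\big\langle p_A(z+\epsilon\nu)-p_A(z-\epsilon\nu),\nu\big\rangle .
$$
Therefore $\omega^A_{ab}\ge1/\lambda$.

For this weight system, the blockwise projection of each $J_{ab}$ is a difference of two points of $\mathcal V$. The kernel of $\Pi$ is spanned by the indicator of $[n]$, so $\Pi$ is injective on vectors whose coordinates sum to zero. Hence the $J_{ab}$ span at most $D$ dimensions. ∎

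### C.2 Sufficiency in Theorem 5.2

Take a weight system of minimum rank. Rescale each team's block so that $\sum_{a<b}\omega^A_{ab}=1$, which preserves the rank. Define
$$
U=\Big\{\sum_{a<b}\sigma_{ab}J_{ab}:\ \sigma_{ab}\in[-1,1]\Big\},
\qquad
\Phi_A(u,r)=\frac{1-\langle u^A,r\rangle}{2},
$$
where $u^A$ is the block of $u$ indexed by $A$. The set $U$ has dimension $\operatorname{rk}(\mathcal A)$. The loss takes values in $[0,1]$ and ignores absent experts. For any representation $\sigma$ of $u$,
$$
\Delta_A(u,s)=\frac12\sum_{a<b}\omega^A_{ab}\big(|s_a-s_b|-\sigma_{ab}(s_a-s_b)\big).
$$
The choice $\sigma_{ab}=\operatorname{sign}(s_a-s_b)$ shows that $\tau=0$.

To decode, fix one representation of each $u$. For $a<b$, say that $a$ beats $b$ if $\sigma_{ab}\ge0$, and that $b$ beats $a$ otherwise. Output an action $\widehat a$ with the most wins within $\overline{\mathcal Y}_A$.

Every other available action is reached from $\widehat a$ by at most two wins (Landau, 1953). Indeed, an action not so reached would beat $\widehat a$ and everything that $\widehat a$ beats. A win of $a$ over $b$ contributes at least $\frac12\omega^A_{ab}(s_b-s_a)_+$ to $\Delta_A$. Summing along a path to the best action gives $\delta_A\le2\Delta_A/\omega_{\min}$, where $\omega_{\min}$ is the smallest positive weight. ∎

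### C.3 Proof of Corollary 5.3

Let $A_1,\dots,A_l$ be teams such that each $A_i$ with $i\ge2$ contains an expert $j_i$ absent from all earlier teams. Let $j_1$ be a class. The vectors $J_{j_ib}$, for $b\in\overline{\mathcal Y}_{A_i}\setminus\{j_i\}$, vanish in the earlier blocks and are independent in block $A_i$. This triangular structure gives
$$
\operatorname{rk}(\mathcal A)\ge\sum_{i=1}^l\big(|\overline{\mathcal Y}_{A_i}|-1\big). \tag{3}
$$

*Part 1.* For one team, the $J_{ab}$ span the zero-sum vectors of $\mathbb R^N$. Otherwise, start from a team that misses an expert and add teams until all experts are covered. Then $l\ge2$, and (3) is at least $2(n-1)+n_e\ge N$.

*Part 2.* For the lower bound, apply (3) to a chain of teams with $N-k,\dots,N$ available actions.

For the upper bound we use squared polynomials, as in the construction of neighborly polytopes (Gale, 1963). Put $P_A(t)=\prod_j(t-j)^2$, with the product over absent experts, and $\omega^A_{ab}=P_A(a)P_A(b)$. For skew-symmetric $\sigma$, the $(A,a)$ entry of the corresponding combination of the vectors $J$ is
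$$
P_A(a)\sum_b\sigma_{ab}P_A(b).
$$
All these entries are linear functions of the $(2k+1)N$ numbers $\sum_b\sigma_{ab}b^i$, for $a\in[N]$ and $0\le i\le2k$.

*Part 3.* The lower bound is part 2 with $k=n_e$. For the upper bound, give weight one to every available pair. The pairs of classes then span $n-1$ dimensions, and there are $nn_e+\binom{n_e}{2}$ other pairs. ∎

## D Proof of the square-root barrier (Theorem 5.4)

In this appendix $A$ ranges over the $m$ two-expert teams, and $O(\cdot)$ hides only universal constants. Put $\tau'=\tau+h^2$ and $\epsilon_j=2^jh$. Let $L\ge0$ satisfy $\epsilon_L\in(1/64,1/32]$.

For $c\in[5/8,3/4]$, let $s^c$ give mean $1/n$ to each class and mean $c$ to each expert. For $A=\{a,b\}$, abbreviate $G_A(x,y)=G_A(s^c+xe_a+ye_b)$. The loss lies in $[0,1]$ and is affine in each expert reward on $[0,1]$. Hence $G_A$ takes values in $[-1,0]$ and is $1$-Lipschitz in each of $x$ and $y$. Define
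$$
Q_A^\pm(\epsilon)=G_A(\epsilon,\pm\epsilon)+G_A(-\epsilon,\mp\epsilon)-2G_A(0,0)\ge0 .
$$

We will find $c$ and $A$ such that
$$
Q^-_A(h)\le C_0\alpha^{-3/2}\tau' \tag{4}
$$
for a universal $C_0$. Lemma B.2, with $s^\pm=s^c\pm h(e_a-e_b)$ and $u$ within $h^2$ of the infimum, then gives both inequalities of the theorem. The bound on $\Gamma$ follows because the decoder loses at least $h$ at one of $s^\pm$.

**Step 1: choice of the base point.** The function $c\mapsto G_A(s^c)$ is convex and $2$-Lipschitz on $(0,1)$. Its second derivative is a measure $\mu_A$ of mass at most $4$, and
$$
Q_A^+(\epsilon)\le\epsilon\,\mu_A([c-\epsilon,c+\epsilon]).
$$
The Hardy–Littlewood inequality states that $\sup_\epsilon\mu([c-\epsilon,c+\epsilon])/(2\epsilon)$ exceeds $t$ on a set of length at most $3\|\mu\|/t$. Take $t=192/\alpha$. For uniform $c\in[5/8,3/4]$, each team then satisfies
$$
Q^+_A(\epsilon)\le\frac{384}{\alpha}\,\epsilon^2\quad\text{for all }\epsilon\le1/8 \tag{5}
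$$
with probability at least $1-\alpha/2$.

Fix $c$ for which the set $\mathcal E$ of teams satisfying (5) has size at least $(1-\alpha/2)m$. Since $D=(1-\alpha)m$,
$$
D\le(1-\alpha/2)|\mathcal E|. \tag{6}
$$

Define the largest curvature across scales by
$$
H_A=\max_{0\le j\le L+2}\frac{Q^+_A(\epsilon_j)+Q^-_A(\epsilon_j)}{\epsilon_j^2}.
$$
Suppose, for a contradiction, that (4) fails for every $A\in\mathcal E$. Then
$$
H_A\ge C_0\alpha^{-3/2}\tau'/h^2\ge C_0\alpha^{-3/2}\qquad(A\in\mathcal E). \tag{7}
$$
For $j\ge L$, the ratio defining $H_A$ is at most $8/\epsilon_j<512$. For large $C_0$, the maximum is therefore attained at an index $j_A<L$.

**Step 2: local bounds.** Let $\bar G_A\ge0$ be $G_A$ minus a supporting affine function at the origin. Its values at the four corners of $[-\epsilon,\epsilon]^2$ sum to $Q_A^+(\epsilon)+Q_A^-(\epsilon)$. By convexity,
$$
0\le\bar G_A\le H_A\epsilon_j^2\quad\text{on }[-\epsilon_j,\epsilon_j]^2,\qquad j\le L+2. \tag{8}
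$$
Apply (8) at scale $\epsilon_{j+2}=4\epsilon_j$ and take difference quotients with step $\epsilon_j$. The one-sided partial derivatives then satisfy
$$
|\partial_x\bar G_A|,\ |\partial_y\bar G_A|\le16H_A\epsilon_j\quad\text{on }[-3\epsilon_j,3\epsilon_j]^2,\qquad j\le L. \tag{9}
$$

**Step 3: large curvature forces an interaction.** Let $X,X'$ be independent and uniform on $[-1,1]$. Let $w_j$ be the density of $\epsilon_j(X+X'/256)$. It is a trapezoid, with $|w_j|=O(\epsilon_j^{-1})$ and $|w_j'|=O(\epsilon_j^{-2})$. Define
$$
\kappa_A(i,j)=-\iint G_A(x,y)\,w_i'(x)\,w_j'(y)\,dx\,dy .
$$
Replacing $G_A$ by $\bar G_A$ does not change this integral.

The function $-2\epsilon_jw_j'$ is the difference of the densities of $\epsilon_j(1+X'/256)$ and $\epsilon_j(-1+X'/256)$. Thus $4\epsilon_j^2\kappa_A(j,j)$ is an average of the signed corner sum $Q_A^-(\epsilon_j)-Q_A^+(\epsilon_j)$, with each coordinate of each corner moved by at most $\epsilon_j/256$. By (9), these moves change the sum by at most $H_A\epsilon_j^2/2$. Using (5) at $j=j_A$ gives
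$$
\kappa_A(j_A,j_A)\ge H_A/8-192/\alpha .
$$
Also $|\kappa_A(L,L)|=O(1)$. By (7), for large $C_0$,
$$
\kappa_A(j_A,j_A)-\kappa_A(L,L)\ge H_A/10 .
$$

Changing one index at a time and integrating by parts,
$$
\begin{aligned}
\kappa_A(j,j)-\kappa_A(j+1,j+1)
&=\iint\partial_xG_A\cdot(w_j-w_{j+1})(x)\,w_j'(y)\,dx\,dy\\
&\quad+\iint\partial_yG_A\cdot w_{j+1}'(x)\,(w_j-w_{j+1})(y)\,dx\,dy .
\end{aligned}
$$
Sum this over $j_A\le j<L$. One of the two resulting sums is at least $H_A/20$. Let $a(A)$ be the expert whose partial derivative appears in that sum, and let $\phi_A$ be that right partial derivative.

Let $\Omega_j=[-2.5\epsilon_j,2.5\epsilon_j]^{n_e}$ be a cube of perturbations of all the expert means. Write $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_j$ for the inner product and norm of $L^2$ under the uniform distribution on $\Omega_j$. Let $\xi_{A,j}$ be $25\epsilon_j^2$ times the factor multiplying $\phi_A$ in the $j$-th integral, with $\xi_{A,j}=0$ for $j<j_A$. Then
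$$
d_A:=\sum_{j<L}\langle\xi_{A,j},\phi_A\rangle_j\ge H_A/20,
\qquad
\|\xi_{A,j}\|_j=O(1/\epsilon_j).
$$

Each $\xi_{A,j}$ is a product of two mean-zero functions, one for each expert in $A$. It is therefore orthogonal to every function that does not depend on one of these two coordinates. This includes constants, and both $\xi_{A',j}$ and $\phi_{A'}$ for $A'\ne A$.

For bounded measurable $f$ on $\Omega_{L-1}$, define
$$
\mathcal Lf=\Big(\sum_{j<L}\langle\xi_{A,j},f\rangle_j\Big)_{A\in\mathcal E}\in\mathbb R^{\mathcal E}.
$$
Let $\mathbf e_A$ denote the unit vectors of $\mathbb R^{\mathcal E}$. Orthogonality, and Bessel's inequality at each scale, give
$$
\mathcal L1=0,\qquad
\mathcal L\phi_A=d_A\mathbf e_A,\qquad
\|\mathcal Lf\|_2=O\Big(\sum_{j<L}\|f\|_j/\epsilon_j\Big). \tag{10}
$$

**Step 4: the derivatives are nearly affine in common scores.** Choose a measurable map $u:\Omega_{L-1}\to U$, with finitely many values, such that
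$$
\Delta_A(u(z),s^c+z)\le\tau'\quad\text{for all }A\text{ and }z.
$$
Such a map exists because $\tau'>\tau$ and $\Delta_A(u,\cdot)$ is Lipschitz in the expert means, uniformly in $u$.

Fix $A\in\mathcal E$, $a=a(A)$, $j<L$ and $z\in\Omega_j$. Lemma B.1, applied at $s^c$ in direction $e_a/4$, gives an affine $\Lambda_A$, independent of $j$ and $z$, with
$$
|g_A(u)_a-\Lambda_A(u)|\le4\Delta_A(u,s^c)\quad\text{for all }u\in U.
$$
Add (1) from $s^c+z$ to each of $s^c$ and $s^c+2z$. The slope terms cancel, leaving
$$
\Delta_A(u(z),s^c)\le2\tau'+\bar G_A(2z).
$$
The last term is at most $64H_A\epsilon_j^2$ by (8), and at most $20\epsilon_j$ by the Lipschitz bound. Taking the geometric mean of these two bounds,
$$
|g_A(u(z))_a-\Lambda_A(u(z))|=O\big(\tau'+\sqrt{H_A}\,\epsilon_j^{3/2}\big). \tag{11}
$$

Next let $0<\theta\le h/2$. Apply (1) from $s^c+z$ to $s^c+z\pm\theta e_a$. By convexity,
$$
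\phi_A(z-\theta e_a)-\tau'/\theta\ \le\ g_A(u(z))_a\ \le\ \phi_A(z+\theta e_a)+\tau'/\theta .
$$
Put $\chi(z)=\phi_A(z+\theta e_a)-\phi_A(z-\theta e_a)$. Since $\phi_A$ is non-decreasing in $z_a$,
$$
|g_A(u(z))_a-\phi_A(z)|\le\tau'/\theta+\chi(z).
$$
By (9), $0\le\chi\le32H_A\epsilon_j$ on $\Omega_j$. The integral of $\chi$ along coordinate $a$ telescopes to at most $64\theta H_A\epsilon_j$. Hence $\|\chi\|_j^2=O(H_A^2\theta\epsilon_j)$. Together with (11),
$$
\|\phi_A-\Lambda_A\circ u\|_j
=O\Big(\sqrt{H_A}\,\epsilon_j^{3/2}+\tau'/\theta+H_A\sqrt{\theta\epsilon_j}\Big). \tag{12}
$$

**Step 5: counting dimensions.** Let $\mathcal V\subseteq\mathbb R^{\mathcal E}$ be spanned by the images under $\mathcal L$ of the $D$ coordinate functions of $u$. Since $\mathcal L1=0$, it contains every $\mathcal L(\Lambda_A\circ u)$.

Insert (12) into (10), sum the three geometric series, and divide by $d_A\ge H_A/20$:
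$$
\operatorname{dist}(\mathbf e_A,\mathcal V)
=O\Big(H_A^{-1/2}+\frac{\tau'}{\theta hH_A}+\sqrt{\theta/h}\Big).
$$
Take $\theta=\beta\alpha h$ with $\beta\le1/2$. By (7), the right side is
$$
O\Big(C_0^{-1/2}+\frac1{\beta C_0}+\sqrt\beta\Big)\sqrt\alpha .
$$
Choose $\beta$ small and then $C_0$ large, both universal, so that this is at most $\sqrt\alpha/2$. Taking the trace of the projection onto $\mathcal V^\perp$ gives
$$
|\mathcal E|-\dim\mathcal V=\sum_{A\in\mathcal E}\operatorname{dist}(\mathbf e_A,\mathcal V)^2\le\alpha|\mathcal E|/4 .
$$
Since $\dim\mathcal V\le D$, this contradicts (6). Hence (4) holds for some team. ∎

## E Proofs of the regret bounds

### E.1 Proof of Theorem 6.1

Apply Theorem 5.4 with $h^2=\alpha^{3/2}/(2C\sqrt T)$. Then $h\le1/32$ and $\tau\le h^2$, so $\Delta_A(u,s^\pm)\le T^{-1/2}$.

Use the team $A$ in every round, and let $x_t$ be the $t$-th unit vector of $\mathbb R^T$. Choose each $s_t$ independently and uniformly from $\{s^+,s^-\}$ before play begins. The inputs are distinct, so every outcome of these choices defines a fixed conditional kernel. The constant hypothesis $u$ shows that $\mathcal M\le\sqrt T$ for every outcome.

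The distribution $q_t$ is independent of the choice of $s_t$, so round $t$ contributes at least $h$ in expectation. Some fixed sequence of means therefore has $R(T)\ge hT$. ∎

If the decoder is the argmax and $U$ contains a cube $[0,\epsilon]^N$, the bound also holds against the best router in the linear class. The matrix whose $t$-th column is a small multiple of $s_t$, with zero bias, implements the Bayes router.

### E.2 Proof of Proposition 6.2

We follow Foster and Rakhlin (2020). Let $\widehat s=W_t\widetilde x_t$, and let $b$ maximize $\widehat s$ among the available actions. Give each other available action probability
$$
q(a)=\frac1{K+\gamma(\widehat s_b-\widehat s_a)},
$$
and give the remaining mass, at least $1/K$, to $b$. With $\varepsilon=\widehat s-s_t$ and $a^*$ a best available action,
$$
\delta_{A_t}(q,s_t)=\sum_aq(a)(\widehat s_b-\widehat s_a)+\sum_aq(a)\varepsilon_a-\varepsilon_{a^*}-(\widehat s_b-\widehat s_{a^*}).
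$$
The first sum is at most $K/\gamma$. Also $\varepsilon_a\le\gamma\varepsilon_a^2/4+1/\gamma$, and
$$
-\varepsilon_{a^*}\le\frac\gamma4q(a^*)\varepsilon_{a^*}^2+\frac1{\gamma q(a^*)},
\qquad
\frac1{\gamma q(a^*)}\le\frac K\gamma+\widehat s_b-\widehat s_{a^*}.
$$
Therefore
$$
\delta_{A_t}(q,s_t)\le\frac{3K}{\gamma}+\frac\gamma2\sum_aq(a)\varepsilon_a^2 .
$$

Run projected gradient descent from zero on the ball of radius $B$, with losses $((W\widetilde x_t)_{a_t}-r_{t,a_t})^2$. The gradients have norm at most $2\rho(B\rho+1)$, so the regret is at most $2B\rho(B\rho+1)\sqrt T$. The reward variances cancel in expectation, which gives
$$
\mathbb E\sum_t\sum_aq_t(a)\varepsilon_{t,a}^2\le V:=\big(K+2B\rho(B\rho+1)\big)\sqrt T .
$$
Taking $\gamma=\sqrt{6KT/V}$ yields $R(T)\le\sqrt{6KTV}$. ∎

### E.3 Proof of Theorem 6.3

**Spectral bound.** Restrict all matrices to the span of $z_1,\dots,z_T$. This subspace is fixed in advance, and the restriction does not change the algorithm. The potential
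$$
\Psi_t=\sum_{a\ne b}\operatorname{tr}\exp(\eta S_{ab}),
$$
evaluated before round $t$ and summed over all ordered pairs, satisfies $\Psi_1\le N^2T$.

We have $\eta\widehat g_{ab}\le1$ and $\|z_t\|\le1$. Use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices, together with $e^y\le1+y+y^2$ for $y\le1$. With sums over available ordered pairs,
$$
\Psi_{t+1}\le\Psi_t+\eta\sum_{a\ne b}\mu_{ab}\widehat g_{ab}+\eta^2\sum_{a\ne b}\mu_{ab}\widehat g_{ab}^2 .
$$

In the first sum, the coefficient of $\widehat\ell_a$ is $q_t(a)\sum_b\mu_{ba}-\sum_bq_t(b)\mu_{ab}=0$. For the second, the conditional expectation given the past satisfies $\mathbb E_t\widehat g_{ab}^2\le1+q_t(b)/q_t(a)$. Stationarity gives
$$
\sum_{a\ne b}\mu_{ab}\frac{q_t(b)}{q_t(a)}=\sum_{a\ne b}\mu_{ab}\le\Psi_t .
$$
Hence $\mathbb E_t\Psi_{t+1}\le(1+2\eta^2)\Psi_t$.

If $\ln(N^2T)>2T$, the theorem follows from $R(T)\le T$. Otherwise, Jensen's inequality shows that each final matrix satisfies
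$$
\mathbb E\,\lambda_{\max}(S_{ab})\le\frac{\ln(N^2T)}{\eta}+2\eta T=2\sqrt{2T\ln(N^2T)}. \tag{13}
$$

**From the spectral bound to regret.** Assume $\mathcal M<\infty$. Fix $W$ with $\|W\|_F\le B$ whose scores lie in $[-1,1]$ in every round. Denote its rows by $w_{ab}$, put $w_{ba}=-w_{ab}$, and let
$$
v_{ab}=\tfrac12(e_{d+1}+w_{ab}),
\qquad\text{so that}\qquad
\sum_{a\ne b}\|v_{ab}\|^2\le\tfrac12\Big(\tbinom N2+B^2\Big).
$$

In round $t$, abbreviate
$$
\sigma_{ab}=\langle w_{ab},\widetilde x_t\rangle,\qquad
d_{ab}=s_{t,a}-s_{t,b},\qquad
\varepsilon_{ab}=|d_{ab}|-\sigma_{ab}d_{ab}=\varepsilon_{ba}\ge0 .
$$
The square $f_{ab}=\langle v_{ab},\widetilde x_t\rangle^2=(1+\sigma_{ab})^2/4$ lies between $\sigma_{ab}$ and $1+\sigma_{ab}$. Use the lower bound when $d_{ab}\ge0$ and the upper bound when $d_{ab}<0$. In both cases
$$
(d_{ab})_+\le f_{ab}d_{ab}+\varepsilon_{ab}.
$$
Summing over available pairs, and using $q_t(a)+q_t(b)\le1$,
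$$
\delta_{A_t}(q_t,s_t)\le\sum_{a\ne b}q_t(b)(d_{ab})_+
\le\sum_{a\ne b}f_{ab}\,q_t(b)\,d_{ab}+K^2\Delta_{A_t}(W\widetilde x_t,s_t).
$$

Since $\mathbb E_t\widehat g_{ab}=q_t(b)d_{ab}$, summing over rounds gives
$$
R(T)\le\rho^2\sum_{a\ne b}\mathbb E\big[v_{ab}^\top S_{ab}v_{ab}\big]+K^2\sum_t\Delta_{A_t}(W\widetilde x_t,s_t).
$$
Projecting $v_{ab}$ onto the span of the $z_t$ preserves the quadratic form and does not increase its norm. Apply (13) and take the infimum over $W$. ∎
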